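# On Intersections of Two-Sided Mixing Sets with Arbitrary Data: Sharp Approximations of the Convex Hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider any number of two-sided mixing sets with common binary variables, a structure that arises in joint chance-constrained programs. Liu, Kılınç-Karzan and Küçükyavuz described the convex hull of one such set under assumptions that include nonnegativity of the data. We extend their generalized mixing inequalities to arbitrary data and obtain a relaxation with an extended formulation of linear size. Each point of this relaxation enters the convex hull when one continuous variable per set is increased by $\Delta/4$, where $\Delta$ measures the failure of nonnegativity. The case $\Delta=0$ contains their theorem. Alternatively, it suffices to double the relaxed binary variables, truncating at one. We determine the trade-off between these two corrections. When the number of sets may grow, we prove that improving any constant in this trade-off requires formulations of weakly exponential size in the worst case. We also treat mixing sets linked by arbitrary covering constraints. There, the classical mixing inequalities are within a factor $4/3$ of the convex hull for nonnegative objectives, and this factor is optimal in the same sense. The probability knapsack constraint is not part of the sets studied.

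**Keywords:** mixing inequalities; two-sided chance constraints; convex hull; extended formulations

## 1. Introduction

Let $\Omega=[m]$ be a set of scenarios. For each *block* $\ell\in[n]$, let $u^\ell>0$ and $\mathbf w^\ell,\mathbf v^\ell\in\mathbb R^m$ be given. The subject of this paper is the set $\mathcal P$ of points $(\mathbf y_p,\mathbf y_d,\mathbf z)\in\mathbb R^n\times\mathbb R^n\times\{0,1\}^m$ such that, for all $\ell\in[n]$ and $j\in\Omega$,

$$y_p^\ell+y_d^\ell+w_j^\ell z_j\ge w_j^\ell,\tag{1a}$$
$$y_p^\ell-y_d^\ell+(v_j^\ell+u^\ell)z_j\ge v_j^\ell,\tag{1b}$$
$$y_p^\ell\ge0,\qquad 0\le y_d^\ell\le u^\ell.\tag{1c}$$

Each block is an intersection of two mixing sets that share two continuous variables.

### 1.1 Motivation

Consider a joint chance constraint over a finite probability space,

$$\Pr\Big(\,|\mathbf d_\ell^\top\mathbf x-h^\ell|\le \mathbf p_\ell^\top\mathbf x-q^\ell\ \text{ for all }\ell\in[n]\Big)\ge1-\epsilon,$$

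where $h^\ell$ and $q^\ell$ are random. Put $y_p^\ell=\mathbf p_\ell^\top\mathbf x$ and $y_d^\ell=\mathbf d_\ell^\top\mathbf x$, and suppose that the bounds (1c) are known. The usual big-$M$ reformulation (see [10]) contains (1), with $w_j^\ell=q_j^\ell+h_j^\ell$ and $v_j^\ell=q_j^\ell-h_j^\ell$. It also contains a knapsack constraint on $\mathbf z$, which we leave aside as in [6, 8]. Nonnegativity of $\mathbf v^\ell$ fails as soon as one scenario has $h_j^\ell>q_j^\ell$.

### 1.2 Earlier work

Mixing inequalities are due to Günlük and Pochet [5] and to Atamtürk, Nemhauser and Savelsbergh [1]. They give the convex hull of several mixing sets whose continuous variables are unrelated [1].

Liu, Kılınç-Karzan and Küçükyavuz [8, Theorem 3.1] proved that mixing inequalities, generalized mixing inequalities and bounds describe $\operatorname{conv}(\mathcal P)$ when

$$n=1\quad\text{and}\quad u\ge w_j\ge v_j\ge0\ \text{ for all }j\in\Omega.\tag{2}$$

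They asked about removing the nonnegativity assumption. Kılınç-Karzan, Küçükyavuz and Lee [6] extended the theorem to many mixing sets with one linking constraint. Their aggregated mixing inequalities complete the description precisely when an associated set function is submodular. Yu and Küçükyavuz [16] developed a related theory for $L^\natural$-convex functions.

Recently, Niu, Dey, Günlük and Lee [12] went beyond submodularity for the total width of the bounding box of selected points. This corresponds to data with $w_j^\ell=-v_j^\ell$. They obtained a compact extended formulation by fixing an anchor point, and a complete description in dimension one. To our knowledge, the strength of mixing-type inequalities for (1) has not been quantified for general data.

### 1.3 Contributions and outline

Section 2 introduces *window inequalities*, which are valid for all data. Our main result, Theorem 3.1, bounds the distance from the resulting relaxation to $\operatorname{conv}(\mathcal P)$ for every $n$. The bound vanishes under (2). The theorem also shows that, for unrestricted $n$, no polynomial-size formulation has better worst-case constants. Section 4 gives an $O(nm\log m)$ separation algorithm and an extended formulation of size $O(nm)$.

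Section 5 extends the convex hull theorem of [6] in the same way. The sharp factor there increases from $1$ to $4/3$ as the submodularity condition is weakened. Section 6 proves the optimality statements, without complexity assumptions. Two longer proofs are in the appendices.

We write $x_+=\max\{x,0\}$. A *relaxation* of a mixed-binary set is a polyhedron that contains it and satisfies $\mathbf z\in[0,1]^m$. Its *size* is the least number of inequalities in an extended formulation. For $\mathbf z\in[0,1]^m$ and $\tau\ge1$, define $\mathbf z^\tau$ by $z^\tau_j=\min\{1,\tau z_j\}$.

## 2. Valid Inequalities

We work with one block and omit its index. If $z_j=1$, then (1a) and (1b) follow from (1c). If $z_j=0$, then together with (1c) they imply $y_p+y_d\ge v_j$ and $y_p-y_d\ge w_j-2u$. Hence replacing $(w_j,v_j)$ by

$$\big(\max\{w_j,v_j,0\},\ \max\{v_j,w_j-2u,-u\}\big)$$

does not change $\mathcal P$. We may therefore assume throughout that

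$$w_j\ge0,\qquad v_j\ge-u,\qquad 0\le w_j-v_j\le2u.\tag{3}$$

Data satisfying (2) are unchanged by this step. Define the *defect* $\Delta$ and the *window* $[h_0,h_1]$ of the block by

$$\Delta=\Big(-\min_j w_j-\min_j v_j\Big)_+,\qquad h_0=\min_jw_j,\qquad h_1=h_0+\Delta.$$

Thus $\Delta\le\max_j(-v_j)_+$, and $\Delta=0$ under (2).

For $\mathbf z\in[0,1]^m$ and $h\in\mathbb R$, let

$$f^+(h)=\max\{1-z_j: w_j>h\},\qquad f^-(h)=\max\{1-z_j:-v_j<h\},$$

where an empty maximum is zero. Consider the constraints

$$y_p+y_d\ge\int_0^\infty f^+\,dh,\qquad y_p-y_d+u\ge\int_{-\infty}^uf^-\,dh,\tag{4}$$

$$2y_p\ge\int_{-\infty}^{h_0}f^-\,dh+\int_{h_0}^{h_1}(f^++f^--1)_+\,dh+\int_{h_1}^\infty f^+\,dh.\tag{5}$$

The right-hand sides are convex and piecewise linear in $\mathbf z$. To write (5) linearly, call a bounded open interval between consecutive points of $\{0,u\}\cup\{w_j,-v_j:j\in\Omega\}$ a *cell*. Assign to each cell $I$ either $\lambda_I=0$ or an expression

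$$\lambda_I(\mathbf z)=\begin{cases}1-z_{j'}&\text{if } I\subseteq(-\infty,h_0),\\ 1-z_j-z_{j'}&\text{if } I\subseteq(h_0,h_1),\\ 1-z_j&\text{if } I\subseteq(h_1,\infty),\end{cases}$$

with indices satisfying $w_j\ge\sup I$ and $-v_{j'}\le\inf I$. On the unit cube, (5) is equivalent to the family of *window inequalities*

$$2y_p\ge\sum_I|I|\,\lambda_I(\mathbf z).\tag{6}$$

Let $\mathcal R$ be the polyhedron given by $\mathbf z\in[0,1]^m$ and by (1c), (4) and (5) for every block.

**Observation 2.1.** *Outside the window, the integrand in (5) equals $\min\{f^+,f^-\}$.*

Indeed, if $h<h_0$, then every scenario has $w_j>h$, so $f^+(h)\ge f^-(h)$. If $h>h_1$, then every scenario has $-v_j<h$, so $f^-(h)\ge f^+(h)$.

For $V\subseteq\Omega$, define

$$W(V)=\max\big(\{0\}\cup\{w_j:j\in V\}\big),\qquad U(V)=\max\big(\{-u\}\cup\{v_j:j\in V\}\big),$$

and $G(V)=(W(V)+U(V))_+$. Let $\chi_V^+(h)$ indicate that some $j\in V$ has $w_j>h$. Let $\chi_V^-(h)$ indicate that some $j\in V$ has $-v_j<h$. By (3),

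$$W(V)=\int_0^\infty\chi_V^+\,dh,\qquad U(V)+u=\int_{-\infty}^u\chi_V^-\,dh,\qquad G(V)=\int_{\mathbb R}\chi_V^+\chi_V^-\,dh.\tag{7}$$

When $\mathbf z$ is binary with zero set $V$, the feasible pairs of the block form the polyhedron

$$Y(V)=\{(y_p,y_d): y_p+y_d\ge W(V),\ y_p-y_d\ge U(V),\ 2y_p\ge G(V),\ 0\le y_d\le u\}.\tag{8}$$

**Proposition 2.1.** *The points of $\mathcal R$ with binary $\mathbf z$ are exactly the points of $\mathcal P$. In particular, $\operatorname{conv}(\mathcal P)\subseteq\mathcal R$.*

*Proof.* If $\mathbf z$ is binary with zero set $V$, then $f^\pm=\chi_V^\pm$. By Observation 2.1, the integrand in (5) is $\chi_V^+\chi_V^-$ both inside and outside the window. By (7), constraints (1c), (4) and (5) reduce to (8). □

To compare with the known inequalities, put $V_t=\{j:z_j\le t\}$ for $t\in[0,1)$. Order the scenarios so that $z_{\pi_1}\ge\dots\ge z_{\pi_m}$, and let $\Pi_i=\{\pi_i,\dots,\pi_m\}$, with $\Pi_{m+1}=\emptyset$. For every set function $F$, telescoping gives

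$$\int_0^1F(V_t)\,dt=F(\Omega)-\sum_{i=1}^m\big(F(\Pi_i)-F(\Pi_{i+1})\big)z_{\pi_i}.\tag{9}$$

If $F$ is submodular, this ordering maximizes the right-hand side over all permutations [9]. This view of mixing inequalities comes from [6].

Taking $F=W$ and $F=U$ shows that (4) represents the two families of mixing inequalities. When $\Delta=0$, the right-hand side of (5) is (9) with $F=G$. Under (2), we have $G=W+U_+$, and (5) represents the generalized mixing inequalities of [8].

**Example 2.1.** Let $u=2$, $\mathbf w=(0,1,2)$ and $\mathbf v=-\mathbf w$. The point with $y_p=1/8$, $y_d=5/8$ and $\mathbf z=(1/4,1/4,1)$ satisfies (1c) and (4). It violates the window inequality $2y_p\ge1-z_1-z_2$.

## 3. Approximation of the Convex Hull

Let $\boldsymbol\Delta=(\Delta^1,\dots,\Delta^n)$ be the vector of defects.

**Theorem 3.1.**

*(i) For arbitrary $n$, $m$ and data, every $\tau\in[1,2]$, and every $(\mathbf y_p,\mathbf y_d,\mathbf z)\in\mathcal R$,*

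$$\Big(\mathbf y_p+\frac{2-\tau}{4}\boldsymbol\Delta,\ \mathbf y_d,\ \mathbf z^\tau\Big)\in\operatorname{conv}(\mathcal P).$$

*(ii) Fix $\tau\in[1,2)$ and $c<(2-\tau)/4$. There are $\gamma>0$ and instances with $n+m$ arbitrarily large for which the following holds. If $\mathcal Q$ is a relaxation of $\mathcal P$ such that*

$$(\mathbf y_p+c\boldsymbol\Delta,\mathbf y_d,\mathbf z^\tau)\in\operatorname{conv}(\mathcal P)\quad\text{for all }(\mathbf y_p,\mathbf y_d,\mathbf z)\in\mathcal Q,$$

*then $\mathcal Q$ has size at least $2^{(n+m)^\gamma}$. In these instances $n$ grows, and every block has $u=\Delta=1$, $w_j\in\{0,1\}$ and $v_j\in\{-1,0\}$.*

Part (i) has three notable special cases.

- For $\tau=1$ and $\boldsymbol\Delta=\mathbf 0$, it gives $\mathcal R=\operatorname{conv}(\mathcal P)$. This contains [8, Theorem 3.1].
- For $\tau=1$, consider minimizing any linear objective whose coefficient vector $\mathbf c_p$ on $\mathbf y_p$ is nonnegative, as boundedness requires. The optimal values over $\mathcal P$ and $\mathcal R$ differ by at most $\mathbf c_p^\top\boldsymbol\Delta/4$.
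- For $\tau=2$, the continuous variables need no correction, whatever the data. By part (ii) with $c=0$, no polynomial-size formulation achieves this in general with a fixed $\tau<2$.

Part (ii) is proved in Section 6. For part (i), we need to average the polyhedra (8).

**Lemma 3.1.** *Let $V$ be a random subset of $\Omega$. If*

$$y_p+y_d\ge\mathbb E\,W(V),\quad y_p-y_d\ge\mathbb E\,U(V),\quad 2y_p\ge\mathbb E\,G(V),\quad 0\le y_d\le u,$$

*then $(y_p,y_d)$ belongs to the Minkowski sum $K=\sum_{V'}\Pr(V=V')\,Y(V')$.*

*Proof.* We first check that each of the five inequalities in (8) is tight somewhere on $Y(V')$. Abbreviate $W=W(V')$ and $U=U(V')$. By (3), $0\le W-U\le2u$.

If $W+U\ge0$, the point $\big(\frac{W+U}2,\frac{W-U}2\big)$ is feasible and tight for the first three inequalities. Otherwise $0\le W<-U\le u$. The points $(0,W)$ and $(0,-U)$ are then feasible, and each of the first three inequalities is tight at one of them. Both bounds on $y_d$ are attained when $y_p$ is large.

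The set $K$ is a two-dimensional polyhedron in the plane, so it is described by the inequalities of its edges. The face of $K$ minimizing a linear form is the weighted sum of the corresponding faces of the summands. If this face is an edge, then so is one of those faces. Hence every edge normal of $K$ is among the five normals in (8). By the tightness just shown, the corresponding right-hand sides for $K$ are the expectations of those in (8). □

The proof below rounds $\mathbf z$ at a threshold drawn from a shortened interval. This device is familiar from prize-collecting problems; see [13].

*Proof of Theorem 3.1(i).* Draw $t$ uniformly from $[0,1/\tau)$, and let $\mathbf z(t)$ be the binary vector with zero set $V_t$. Then $\mathbb E\,\mathbf z(t)=\mathbf z^\tau$. For $x\in[0,1]$, put

$$\varphi(x)=\Pr(t\ge1-x)=(1-\tau+\tau x)_+\le x.$$

Fix a block. We have $\chi^\pm_{V_t}(h)=1$ exactly when $t\ge1-f^\pm(h)$. Thus (4) and (7) give

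$$\mathbb E\,W(V_t)=\int_0^\infty\varphi(f^+)\,dh\le y_p+y_d,\qquad \mathbb E\,U(V_t)=\int_{-\infty}^u\varphi(f^-)\,dh-u\le y_p-y_d.$$

Also, by (7),

$$\mathbb E\,G(V_t)=\int_{\mathbb R}\varphi\big(\min\{f^+,f^-\}\big)\,dh.$$

Outside the window, this integrand is at most the integrand in (5), by Observation 2.1. Inside the window, we bound the minimum by the average and use $\tau\le2$:

$$\varphi\big(\min\{f^+,f^-\}\big)\le\Big(1-\frac\tau2+\frac\tau2(f^++f^--1)\Big)_+\le1-\frac\tau2+(f^++f^--1)_+.$$

The window has length $\Delta$, so (5) yields $\mathbb E\,G(V_t)\le2y_p+(1-\tau/2)\Delta$.

By Lemma 3.1, we can choose a point of $Y(V_t)$, depending only on $V_t$, whose expectation is $\big(y_p+\frac{2-\tau}4\Delta,\ y_d\big)$. Make this choice in every block, using the same threshold $t$. Together with $\mathbf z(t)$, this gives a random point of $\mathcal P$ with finitely many values and the required expectation. □

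## 4. Separation of Inequalities (6)

**Proposition 4.1.** *Separation over $\mathcal R$ takes $O(nm\log m)$ arithmetic operations, and $\mathcal R$ has size $O(nm)$.*

*Proof.* Each block has $O(m)$ cells, which are found by sorting. The functions $f^+$ and $f^-$ are constant on each cell. One scan from the right and one from the left compute their values and maximizing indices. These give most violated linear inequalities for (4) and (5).

For the formulation, introduce nonnegative variables $a_I,b_I,c_I$ for each cell. Require $a_I$ to be nonincreasing and $b_I$ to be nondecreasing from left to right, and impose

$$a_I\ge1-z_j\ \text{ if }w_j=\sup I,\qquad b_I\ge1-z_j\ \text{ if }-v_j=\inf I,\qquad c_I\ge a_I+b_I-1.$$

The componentwise smallest solution consists of the values of $f^+$, $f^-$ and $(f^++f^--1)_+$ on the cells. Replacing the integrals in (4) and (5) by the corresponding weighted sums therefore describes $\mathcal R$, with $O(m)$ inequalities per block. □

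## 5. General Linking Constraints

Let $\mathbf w^1,\dots,\mathbf w^m\in\mathbb R^k_+$ now denote scenario vectors. Let $A$ be a nonnegative matrix with nonzero rows $\mathbf a_1^\top,\dots,\mathbf a_n^\top$. Define

$$Y=\{\mathbf y\in\mathbb R^k_+:A\mathbf y\ge\mathbf 1\},\qquad \mathcal M=\{(\mathbf y,\mathbf z)\in Y\times\{0,1\}^m:\mathbf y\ge(1-z_j)\mathbf w^j,\ j\in\Omega\}.$$

Up to scaling, the joint mixing set with a linking constraint in [6] is the case of one row with positive entries.

Let $\mathbf b(V)$ be the componentwise maximum of $\mathbf w^j$ over $j\in V$, with $\mathbf b(\emptyset)=\mathbf 0$. For $\kappa\in[0,1]$, put

$$F_\ell^\kappa(V)=\max\{\kappa,\mathbf a_\ell^\top\mathbf b(V)\}.$$

We use three relaxations of $\mathcal M$.

- $\mathcal R_0$ is defined by $\mathbf y\in Y$, $\mathbf z\in[0,1]^m$ and the mixing inequalities $\mathbf y\ge\int_0^1\mathbf b(V_t)\,dt$. As in Proposition 4.1, it has size $O(mk+n)$.
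- If all $F_\ell^\kappa$ are submodular, $\mathcal R_\kappa$ is obtained by adding $\mathbf a_\ell^\top\mathbf y\ge\int_0^1F_\ell^\kappa(V_t)\,dt$ for all $\ell$. By (9), these are finitely many valid linear inequalities. They correspond to the aggregated mixing inequalities of [6] for the weakened constraints $\mathbf a_\ell^\top\mathbf y\ge\kappa$.
- $\mathcal R^*$ is the convex hull of $Y\times\{\mathbf 1\}$ and the faces $\mathcal R_0\cap\{z_j=0\}$, $j\in\Omega$. This is the anchoring construction of [12]. The pieces have the same recession cone, so by [2] $\mathcal R^*$ is a polyhedron of size $O(m(mk+n))$.

Call a relaxation $\mathcal Q$ a *$(\sigma,\tau)$-relaxation* if $(\sigma\mathbf y,\mathbf z^\tau)\in\operatorname{conv}(\mathcal M)$ for all $(\mathbf y,\mathbf z)\in\mathcal Q$. Two-parameter scaling guarantees for chance-constrained covering problems appear in [14]. For $\tau\ge1$, define

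$$\sigma_\kappa(\tau)=1+(1-\kappa)\big(\sqrt\tau-\sqrt{\tau-1}\big)^2.$$

**Theorem 5.1.** *Let $\tau\ge1$ and $\kappa\in[0,1]$.*

*(i) For all $A$ and $\mathbf w^j$ as above, $\mathcal R_0$ is a $(\sigma_0(\tau),\tau)$-relaxation.*

*(ii) If the rows of $A$ have disjoint supports and all $F_\ell^\kappa$ are submodular, then $\mathcal R_\kappa$ is a $(\sigma_\kappa(\tau),\tau)$-relaxation.*

*(iii) If $A\mathbf w^j\ge\kappa\mathbf 1$ for all $j$, then $\mathcal R^*$ is a $(\sigma_\kappa(\tau),\tau)$-relaxation.*

*(iv) Fix $\tau$, $\kappa<1$ and $\sigma<\sigma_\kappa(\tau)$. There are $\gamma>0$ and arbitrarily large instances, satisfying the hypotheses of both (ii) and (iii), for which every $(\sigma,\tau)$-relaxation has size at least $2^{(k+m)^\gamma}$. The number of rows of $A$ grows in these instances.*

The equation $\sigma_\kappa(\rho)=\rho$ has the solution

$$\rho(\kappa)=\frac{(1+\sqrt{1-\kappa})^2}{1+2\sqrt{1-\kappa}},\qquad \rho(1)=1,\qquad\rho(0)=\frac43.$$

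Thus, for every nonnegative objective, the minimum over $\mathcal M$ is at most $4/3$ times the minimum over $\mathcal R_0$. In (ii) and (iii), the factor improves to $\rho(\kappa)$. The case $\kappa=\tau=1$ of (ii) contains the convex hull description of [6].

The proof rests on the next lemma, which is established in Appendix A.

**Lemma 5.1.** *Let $\bar{\mathbf y}\in Y$, and let $\mathbf b:[0,1)\to\mathbb R_+^k$ be a nondecreasing, right-continuous step function such that*

$$\int_0^1\mathbf b(t)\,dt\le\bar{\mathbf y},\qquad \mathbf b(0)+(1-\kappa)\bar{\mathbf y}\in Y.$$

*Let $t$ be uniform on $[0,1/\tau)$. There is a step function $\mathbf y(t)\in Y$ with $\mathbf y(t)\ge\mathbf b(t)$ and $\mathbb E\,\mathbf y(t)=\sigma_\kappa(\tau)\bar{\mathbf y}$.*

*Proof of Theorem 5.1(i)–(iii).* For $(\bar{\mathbf y},\mathbf z)\in\mathcal R_0$, put $\mathbf b(t)=\mathbf b(V_t)$ and take $\mathbf z(t)$ as in Section 3. If $\mathbf y(t)\in Y$ and $\mathbf y(t)\ge\mathbf b(t)$, then $(\mathbf y(t),\mathbf z(t))\in\mathcal M$. So it suffices to find such a function with the required mean.

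(i) Apply Lemma 5.1 with $\kappa=0$. Its last hypothesis holds because $\mathbf b(0)+\bar{\mathbf y}\ge\bar{\mathbf y}$.

(ii) Let $(\bar{\mathbf y},\mathbf z)\in\mathcal R_\kappa$ and $\sigma=\sigma_\kappa(\tau)$. Apply Lemma 5.1 in dimension one to the set $[1,\infty)$, the point $\mathbf a_\ell^\top\bar{\mathbf y}$ and the function $F_\ell^\kappa(V_t)$. The last hypothesis holds because $F_\ell^\kappa\ge\kappa$. We obtain

$$\mathbb E\max\{1,\mathbf a_\ell^\top\mathbf b(t)\}\le\sigma\,\mathbf a_\ell^\top\bar{\mathbf y}.$$

Put $\mathbf e=\sigma\bar{\mathbf y}-\mathbb E\,\mathbf b(t)$ and $D_\ell(t)=(1-\mathbf a_\ell^\top\mathbf b(t))_+$. The last display says that $\mathbb E D_\ell\le\mathbf a_\ell^\top\mathbf e$. Since $\mathbf b$ is nondecreasing, $\mathbb E\,\mathbf b(t)\le\bar{\mathbf y}$, so $\mathbf e\ge\mathbf 0$.

If $i$ lies in the support of a row $\ell$ with $\mathbb ED_\ell>0$, set

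$$y_i(t)=b_i(t)+e_i\,D_\ell(t)/\mathbb ED_\ell.$$

Otherwise set $y_i(t)=b_i(t)+e_i$. This is well defined because the supports are disjoint. We have $\mathbb E\,\mathbf y(t)=\sigma\bar{\mathbf y}$ and $\mathbf a_\ell^\top\mathbf y(t)\ge\mathbf a_\ell^\top\mathbf b(t)+D_\ell(t)\ge1$ for every $\ell$.

(iii) On the face $z_j=0$, we have $\mathbf b(0)\ge\mathbf w^j$, so Lemma 5.1 applies with the given $\kappa$. On $Y\times\{\mathbf 1\}$ the conclusion is immediate. It extends to convex combinations, because $\mathbf z\mapsto\mathbf z^\tau$ is componentwise concave and $\operatorname{conv}(\mathcal M)$ is closed under increasing $\mathbf z$ within the unit cube. □

## 6. Optimality of the Constants

Both lower bounds come from one construction. We follow the approach of Chan, Lee, Raghavendra and Steurer [3], which turns locally consistent distributions into lower bounds on nonnegative rank. We use its strengthening by Kothari, Meka and Raghavendra.

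For a nonnegative function $f$ on a Boolean cube, let $\deg f$ be its multilinear degree. Let $\deg_+f$ be the least $D$ such that $f$ is a sum of nonnegative functions, each depending on at most $D$ bits. Define $g:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$ by $g(x,x')=x_1+x_1'+\sum_i x_ix_i'\pmod 2$.

**Theorem 6.1** ([7, Theorem 1.7]). *There are constants $c_0,C_0>0$ with the following property. If $f:\{0,1\}^M\to\mathbb R_+$ has mean one and $b\ge C_0\log_2M$, then the matrix with entries $f\big(g(x_1,x_1'),\dots,g(x_M,x_M')\big)$, indexed by $x,x'\in(\{0,1\}^b)^M$, has nonnegative rank at least*

$$2^{\,c_0b\,(\deg_+(f+1/M)-8\deg f)}.$$

### 6.1 The construction

Fix $H=\mathbb F_2^d$ and a nonempty proper subset $S\subset H$, and put $s=|S|/|H|$. A *literal* is a pair $(i,a)\in[N]\times H$, and a *clause* is a tuple of $r$ literals. A labeling $\xi\in H^N$ *satisfies* a clause if $\xi_i+a\in S$ for all its literals $(i,a)$. Given a list of clauses, let $\psi(\xi)$ be the fraction that $\xi$ does not satisfy. We regard $\psi$ as a function of $dN$ bits.

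**Lemma 6.1.** *For every $\delta\in(0,s/2)$ there are $r\in\mathbb N$ and $\gamma_0>0$ such that, for all large $N$, there is a list of $O(N)$ clauses, each involving $r$ distinct indices, with the following properties.*

*(a) Let $C_1,\dots,C_N\subseteq H$, and let $\omega$ be the fraction of clauses containing a literal $(i,a)$ with $a\notin C_i$. Then*

$$\frac1N\sum_{i=1}^N\frac{(|C_i|/|H|-s)_+}{1-s}+\omega\ge1-\delta.$$

*(b) Let $D=\lfloor N^{\gamma_0}\rfloor$. There is a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $D$ that is nonnegative on nonnegative functions of at most $D$ bits and satisfies $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}\psi\le1-s+\delta/2$.*

The proof is in Appendix B. Take such a list, and put $b=\lceil C_0\log_2(dN)\rceil$ and $X=(\{0,1\}^b)^d$. Applying $g$ in each of the $d$ coordinates gives a map $g^d:X\times X\to H$. We define the following objects.

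- **Blocks.** There is a block for each $(i,x)\in[N]\times X$. It has one *slot* for each $a\in H$.
- **Scenarios.** There is a scenario for each listed clause $((i_1,a_1),\dots,(i_r,a_r))$ and each $(x_1,\dots,x_r)\in X^r$. It *requests* slot $a_e$ of block $(i_e,x_e)$ for each $e\in[r]$.
- **Tests.** A vector $\mathbf x\in X^N$ selects the $N$ blocks $(i,x_i)$. For each clause, it selects the unique scenario of that clause whose requests lie in these blocks. Let $\Psi_{\mathbf x}(\mathbf z)$ be the average of $z_j$ over the selected scenarios.
- **Solutions.** A vector $\mathbf x'\in X^N$ gives block $(i,x)$ the label $g^d(x,x'_i)$. Slot $a$ of that block is *open* if the label plus $a$ lies in $S$. Let $\mathbf z^{\mathbf x'}$ be the binary vector whose zeros are the scenarios requesting only open slots.

The numbers of blocks and scenarios are polynomial in $N$. Every block has exactly $|S|$ open slots, and

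$$\Psi_{\mathbf x}(\mathbf z^{\mathbf x'})=\psi\big(g^d(x_1,x_1'),\dots,g^d(x_N,x_N')\big).\tag{10}$$

Given a test $\mathbf x$ and any binary $\mathbf z$, let $C_i$ be the set of slots of block $(i,x_i)$ requested by scenarios with $z_j=0$. A selected scenario that requests a slot outside these sets has $z_j=1$. Lemma 6.1(a) therefore gives

$$\frac1N\sum_{i=1}^N\frac{(|C_i|/|H|-s)_+}{1-s}+\Psi_{\mathbf x}(\mathbf z)\ge1-\delta.\tag{11}$$

**Lemma 6.2.** *Let $N$ be large, $\lambda>0$ and $\theta\ge1-s+\delta$. Suppose that a polyhedron $\mathcal Q$ has points $o^{\mathbf x'}$, and affine functions $\Phi_{\mathbf x}$ that are nonnegative on $\mathcal Q$, such that*

$$\Phi_{\mathbf x}(o^{\mathbf x'})=\lambda\big(\Psi_{\mathbf x}(\mathbf z^{\mathbf x'})-\theta\big)\qquad\text{for all }\mathbf x,\mathbf x'\in X^N.$$

*Then $\mathcal Q$ has size at least $2^{N^{\gamma_0}}$.*

*Proof.* Let $f=\psi-(1-s+\delta)$. Taking $C_i=\xi_i+S$ in Lemma 6.1(a) shows that $\psi\ge1-\delta$. Hence $0<s-2\delta\le f\le1$.

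Let $\bar f$ be the mean of $f$. For large $N$, Lemma 6.1(b) gives

$$\tilde{\mathbb E}\Big(f/\bar f+\frac1{dN}\Big)\le-\frac\delta2+\frac1{dN}<0.$$

Thus $\deg_+(f/\bar f+1/(dN))>D$, whereas $\deg f\le rd$. By (10) and Theorem 6.1, the matrix $B$ with entries $\Psi_{\mathbf x}(\mathbf z^{\mathbf x'})-(1-s+\delta)$ has nonnegative rank at least

$$2^{c_0b(D-8rd)}\ge2^{N^{\gamma_0}}+2.$$

Now suppose that $\mathcal Q$ has an extended formulation with $R$ inequalities. We apply the factorization argument of Yannakakis [15]. By Farkas' lemma, each $\Phi_{\mathbf x}$ equals, on the extension, a nonnegative combination of the $R$ slacks and the constant one. Evaluating at fixed lifts of the points $o^{\mathbf x'}$ shows that the matrix $(\Phi_{\mathbf x}(o^{\mathbf x'}))$ has nonnegative rank at most $R+1$. The matrix $B$ is a positive multiple of it plus a nonnegative constant matrix. So $B$ has nonnegative rank at most $R+2$. □

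### 6.2 Proofs of the lower bounds

*Proof of Theorem 3.1(ii).* Take $H=\mathbb F_2$ and $S=\{0\}$, so that $s=1/2$. Since $(1-2c)/\tau>1/2$, we can choose $\delta\in(0,1/4)$ with

$$\theta:=\frac{1-\delta-2c}{\tau}\ge\frac12+\delta.$$

In each block, set $u=1$ and

$$(w_j,v_j)=\begin{cases}(0,0)&\text{if $j$ requests slot $0$,}\\(1,-1)&\text{if $j$ requests slot $1$,}\\(0,-1)&\text{if $j$ requests neither slot.}\end{cases}$$

No scenario requests both slots, and some scenario requests neither. Hence (3) holds and $\Delta=1$.

For each $\mathbf x'$, define $o^{\mathbf x'}$ by setting $\mathbf y_p=\mathbf 0$, each $y_d^\ell$ equal to the label of block $\ell$, and $\mathbf z=\mathbf z^{\mathbf x'}$. This point lies in $\mathcal P$, because a slot is open exactly when it equals the label.

At any point of $\mathcal P$, a block with $|C_i|=2$ satisfies $y_p+y_d\ge1$ and $y_p-y_d\ge0$, and hence $2y_p\ge1$. By (11), the inequality

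$$\frac2N\sum_{i=1}^Ny_p^{(i,x_i)}+\Psi_{\mathbf x}(\mathbf z)\ge1-\delta$$

is valid for $\operatorname{conv}(\mathcal P)$. Since $\mathbf z^\tau\le\tau\mathbf z$, the assumption on $\mathcal Q$ implies that

$$\Phi_{\mathbf x}=\frac2N\sum_{i=1}^Ny_p^{(i,x_i)}+2c+\tau\Psi_{\mathbf x}(\mathbf z)-1+\delta$$

is nonnegative on $\mathcal Q$. Its value at $o^{\mathbf x'}$ is $\tau(\Psi_{\mathbf x}(\mathbf z^{\mathbf x'})-\theta)$. Lemma 6.2 and $n+m\le N^{O(1)}$ give the result. □

*Proof of Theorem 5.1(iv).* Put $\eta=1-\kappa$, $a=1-1/\tau$ and $\beta(s)=\eta(1-s)/s$. The function

$$1+\beta(s)-\tau\beta(s)(1-s)=1+\eta\tau\,(1+a-s-a/s)$$

has supremum $1+\eta\tau(1-\sqrt a)^2=\sigma_\kappa(\tau)$ over $s\in(0,1)$. Choose a dyadic $s$ at which it exceeds $\sigma$, choose $H$ and $S$ accordingly, and write $\beta=\beta(s)$. For small $\delta\in(0,s/2)$,

$$\theta:=\frac{1+\beta(1-\delta)-\sigma}{\tau\beta}\ge1-s+\delta.$$

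Give each block one continuous variable per slot and one *base* variable. Its linking constraint requires these variables to sum to at least one. The vector $\mathbf w^j$ equals $\kappa$ on every base variable, $\eta/|S|$ on the slots requested by $j$, and zero elsewhere.

The linking constraints have disjoint supports, and $A\mathbf w^j\ge\kappa\mathbf 1$. For every $V$, including the empty set, $F_\ell^\kappa(V)$ is $\kappa$ plus the sum of the slot components of $\mathbf b(V)$ in block $\ell$. Hence $F_\ell^\kappa$ is submodular.

Define $o^{\mathbf x'}\in\mathcal M$ by placing $\kappa$ on the base variables, $\eta/|S|$ on the open slots and zero on the other slots, with $\mathbf z=\mathbf z^{\mathbf x'}$. All its block sums equal one.

At any point of $\mathcal M$, the sum in block $(i,x_i)$ is at least one. If $C_i\ne\emptyset$, it is also at least $\kappa+\eta|C_i|/|S|$. It is therefore at least

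$$1+\eta\Big(\frac{|C_i|}{|S|}-1\Big)_+=1+\beta\,\frac{(|C_i|/|H|-s)_+}{1-s}.$$

Let $\Sigma_{\mathbf x}(\mathbf y)$ be the average of the $N$ selected block sums. By (11),

$$\Sigma_{\mathbf x}(\mathbf y)+\beta\Psi_{\mathbf x}(\mathbf z)\ge1+\beta(1-\delta)\tag{12}$$

is valid for $\operatorname{conv}(\mathcal M)$. Thus $\Phi_{\mathbf x}=\sigma\Sigma_{\mathbf x}+\tau\beta\Psi_{\mathbf x}-1-\beta(1-\delta)$ is nonnegative on every $(\sigma,\tau)$-relaxation. Its value at $o^{\mathbf x'}$ is $\tau\beta(\Psi_{\mathbf x}(\mathbf z^{\mathbf x'})-\theta)$. Lemma 6.2 and $k+m\le N^{O(1)}$ give the result. □

**Remark 6.1.** Fix $1\le\rho<\rho(\kappa)$. Since $\sigma_\kappa$ is decreasing, the last proof applies with $\sigma=\tau=\rho$. It uses the guarantee only for the nonnegative objectives in (12). Hence the same size bound holds for every relaxation that approximates all nonnegative objectives within the factor $\rho$.

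## 7. Concluding Remarks and Future Directions

The exact descriptions of [8] and [6] are the zero-error cases of Theorems 3.1 and 5.1, which quantify what is lost when their hypotheses fail. The optimality statements use a growing number of blocks or linking constraints. They do not assert optimality for a single block, and the best factor attainable by compact formulations with one linking constraint remains open. We have not tested the window inequalities computationally. Their performance in branch-and-cut, their facet conditions, and their interaction with the knapsack constraint are natural next questions.

## Appendix A. Proof of Lemma 5.1

*Proof.* Put $\eta=1-\kappa$ and $T=1/\tau$. Adding a nonnegative constant vector to $\mathbf b$, we may assume that $\int_0^1\mathbf b(t)\,dt=\bar{\mathbf y}$. Write

$$\mathbf b(t)=\mathbf b(0)+\sum_{i:\,t_i\le t}\mathbf d^i,\qquad 0<t_1<\dots<t_q<1,\quad \mathbf d^i\ge\mathbf 0.$$

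Then $\bar{\mathbf y}=\mathbf b(0)+\sum_i(1-t_i)\mathbf d^i$.

The attainable means $\mathbb E\,\mathbf y(t)$ form a finite weighted Minkowski sum of the polyhedra $Y\cap(\mathbf b(t)+\mathbb R^k_+)$. This sum is a nonempty polyhedron that is closed under increasing coordinates. By separation, it suffices to prove the following for every $\boldsymbol\alpha\ge\mathbf 0$. With $M=\boldsymbol\alpha^\top\bar{\mathbf y}$ and $\zeta(t)=\min\{\boldsymbol\alpha^\top\mathbf y:\mathbf y\in Y,\ \mathbf y\ge\mathbf b(t)\}$,

$$\tau\int_0^T\zeta(t)\,dt\le\sigma_\kappa(\tau)M.\tag{13}$$

The point $\mathbf b(t)+\eta\bar{\mathbf y}$ lies in $Y$ by hypothesis. The point $\mathbf b(t)+\sum_{t_i>t}(1-t_i)\mathbf d^i$ lies in $Y$ because it dominates $\bar{\mathbf y}$. Setting $\mu_i=(1-t_i)\boldsymbol\alpha^\top\mathbf d^i$, we obtain

$$\zeta(t)\le\boldsymbol\alpha^\top\mathbf b(t)+\min\Big\{\eta M,\sum_{t_i>t}\mu_i\Big\}.$$

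Define $\nu_i$ by $\sum_{e\ge i}\nu_e=\min\{\eta M,\sum_{e\ge i}\mu_e\}$ for all $i$. Then $0\le\nu_i\le\mu_i$ and $\sum_i\nu_i\le\eta M$, and the minimum in the last display equals $\sum_{t_i>t}\nu_i$.

Direct integration gives

$$\int_0^T\boldsymbol\alpha^\top\mathbf b(t)\,dt=TM-\sum_i\mu_ic_i,\qquad c_i=T-\frac{(T-t_i)_+}{1-t_i}\ge0.$$

Since $\mu_i\ge\nu_i$, it follows that

$$\int_0^T\zeta(t)\,dt\le TM+\sum_i\nu_i\big(\min\{t_i,T\}-c_i\big).$$

The coefficient of $\nu_i$ is zero if $t_i\ge T$. Otherwise, with $s=1-t_i$ and $a=1-T$, it equals

$$\frac{t_i(T-t_i)}{1-t_i}=1+a-s-\frac as\le(1-\sqrt a)^2.$$

Therefore $\int_0^T\zeta(t)\,dt\le TM+\eta M(1-\sqrt a)^2$. As $\tau(1-\sqrt a)^2=(\sqrt\tau-\sqrt{\tau-1})^2$, this proves (13). □

## Appendix B. Proof of Lemma 6.1

We first construct local distributions on graphs of large girth. The method combines correlations that decay along short paths, random edge deletion and Gaussian rounding. It is due to Charikar, Makarychev and Makarychev [4], and we prove the version that we need.

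**Lemma B.1.** *For every $\varepsilon>0$ there is $\mu\in(0,1)$ with the following property. Let $L,D\ge2$ be integers with $D^5L^2(1-\mu)^L\le\mu$. Consider a simple graph with no cycle of length at most $2L$ and with a sign $\pm1$ on each edge. Then there are distributions of $(Z_a)_{a\in T}\in\{\pm1\}^T$, one for each set $T$ of at most $D$ vertices, such that:*

- *the distributions agree on common subsets;*
- *each $Z_a$ is uniform;*
- *for each edge $ab$, the product $Z_aZ_b$ equals its sign with probability at least $1-\varepsilon$.*

*Proof.* Choose $\mu$ so that $\frac1\pi\arccos\frac{1-\mu}{1+\mu}\le\varepsilon$. By the girth assumption, two vertices are joined by at most one path of length at most $L$. Call a path *short* if its length is less than $L$, and let its sign be the product of its edge signs.

If $a$ and $b$ are joined by a short path of length $l$, let $K(a,b)$ be its sign times $(1-\mu)^l$. Otherwise let $K(a,b)=0$. In particular, $K(a,a)=1$.

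Fix $T$ with $|T|\le D$. We claim that $K_T+\mu I$ is positive semidefinite, where $K_T$ is the principal submatrix on $T$. The union of the short paths between vertices of $T$ has at most $D^2L$ vertices. It thus contains at most $D^4L^2$ paths of length $L$, since such a path is determined by its ends.

Retain each edge of this union independently with probability $1-\mu$. Let $\mathcal B$ be the event that some path of length $L$ is retained. Then

$$\Pr(\mathcal B)\le D^4L^2(1-\mu)^L\le\mu/D.$$

For $a,b\in T$, let $K'(a,b)$ be the sign of their short path if it exists and is retained, and zero otherwise. Then $\mathbb EK'=K_T$.

Outside $\mathcal B$, the retained graph is a forest in which every path is short. In a rooted tree, the sign of the path from $a$ to $b$ is the product of the signs of their paths to the root. So outside $\mathcal B$, the matrix $K'$ is block diagonal with positive semidefinite blocks of rank one. On $\mathcal B$, its eigenvalues are at least $-D$, because its entries lie in $[-1,1]$. Hence the eigenvalues of $K_T$ are at least $-D\Pr(\mathcal B)\ge-\mu$, which proves the claim.

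Let $(Z_a)_{a\in T}$ be the signs of a centered Gaussian vector with covariance $(K_T+\mu I)/(1+\mu)$. These distributions agree on common subsets because $K$ does not depend on $T$. Along an edge, the Gaussian correlation is the edge sign times $(1-\mu)/(1+\mu)$. The product $Z_aZ_b$ therefore differs from that sign with probability $\frac1\pi\arccos\frac{1-\mu}{1+\mu}\le\varepsilon$. □

*Proof of Lemma 6.1.* Choose $r\ge2$ with $s^r\le\delta/4$, and an integer $\Lambda>8|H|/\delta^2$. Draw $\Lambda N$ clauses whose literals are all independent and uniform.

Fix $C_1,\dots,C_N\subseteq H$, and let $x=\frac1N\sum_i|C_i|/|H|$. Call a clause *covered* if $a\in C_i$ for all its literals $(i,a)$. Each clause is covered with probability $x^r$. By Hoeffding's inequality, the covered fraction exceeds $x^r+\delta/4$ with probability at most $e^{-\Lambda N\delta^2/8}$. There are $2^{|H|N}$ choices of the sets. With probability $1-o(1)$, the covered fraction is therefore at most $x^r+\delta/4$ for all of them.

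Form the bipartite incidence multigraph of clauses and indices, with one edge per literal. Count a pair of parallel edges as a cycle of length two. The expected number of cycles of length $2l$ is at most

$$(\Lambda N)^lN^l(r^2/N^2)^l=(\Lambda r^2)^l.$$

Put $L=\lfloor\ln N/(2\ln(\Lambda r^2))\rfloor$. The expected number of cycles of length at most $2L$ is at most $2\sqrt N$. With probability at least $1/2$, there are at most $4\sqrt N$ such cycles.

Fix an outcome with both properties, and delete one clause from each of these cycles. The remaining graph is simple and has no cycle of length at most $2L$. For large $N$, the covered fraction of the remaining clauses is at most $x^r+\delta/2$ for every choice of the sets. By convexity,

$$x^r\le s^r+\frac{(x-s)_+}{1-s}\le\frac\delta4+\frac1N\sum_i\frac{(|C_i|/|H|-s)_+}{1-s}.$$

This proves (a).

For (b), take $\mu$ from Lemma B.1 with $\varepsilon=\delta/(2rd)$. Since $L=\Theta(\log N)$, there is $\gamma_0>0$ such that $D=\lfloor N^{\gamma_0}\rfloor$ satisfies the hypothesis of that lemma for large $N$. We may also assume that $D\ge rd+1$.

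For each $e\in[d]$, give the edge of a literal $(i,a)$ the sign $(-1)^{a_e}$ and apply Lemma B.1. Take the product of the $d$ resulting families, reading signs as bits. We obtain consistent distributions of labels $\xi\in H$ on all sets of at most $D$ vertices.

Consider a clause vertex $j$ and its $r$ neighbors. The label $\xi_j$ is uniform on $H$. With probability at least $1-rd\varepsilon=1-\delta/2$, all literals $(i,a)$ of the clause satisfy $\xi_i+a=\xi_j$. The clause is thus satisfied with probability at least $s-\delta/2$.

Define $\tilde{\mathbb E}$ on each multilinear monomial of degree at most $D$ as its local expectation, and extend linearly. By consistency, $\tilde{\mathbb E}$ agrees with the local expectation on every function of at most $D$ bits. It is therefore nonnegative on nonnegative functions of this kind, and $\tilde{\mathbb E}1=1$. Averaging over the clauses gives $\tilde{\mathbb E}\psi\le1-s+\delta/2$. □
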